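# Communication via Sensing at Low Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In communication via sensing, a device sends data by walking on a finite state graph. It pays for each transition and is watched through a memoryless sensor. We study the capacity when the budget exceeds its least feasible value by a small amount $\delta$. We allow any strongly connected graph, any costs, and any sensor with a finite alphabet or with finite pairwise divergences, such as a Gaussian sensor. There are three regimes: the capacity stays bounded away from zero, or equals $c_0\delta+o(\delta)$, or equals $(\delta/\kappa)\log(1/\delta)+O(\delta)$. Both $c_0$ and $\kappa$ are optimal cycle ratios. In the third regime, if the cheapest cycles are disjoint and the sensor can tell their phases apart, we determine the capacity up to $O(\delta^{1+\theta})$, $\theta>0$, by a noisy version of Shannon's eigenvalue formula. In the two-state binary symmetric example of Kazemi, Duman and Gündüz, their single-letter bound exceeds the capacity by $\Theta(\delta^6)$ if the loop is the cheaper cycle, and by an unbounded factor if the other cycle is. For a binary switch seen through a binary symmetric channel, we also find the third term of the capacity.

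## I. Introduction

A device that has no radio can still be watched. Kazemi, Duman and Gündüz [1] made this observation into a channel model, *communication via sensing*. The device varies an attribute such as its position, subject to a graph of allowed transitions and an average cost, and a remote sensor observes the attribute in noise. This is most attractive for devices that can spend very little. How many bits, then, does a small budget buy?

For a memoryless channel with a free input, the answer is Verdú's ratio of divergence to cost [2]. That formula does not apply here. A device may have several cheapest ways of idling, some of them periodic, and one paid move can change the law of all later observations.

With a perfect sensor, the capacity is the logarithm of the largest eigenvalue of the adjacency matrix [3]. Costs are handled by weighting that matrix [4], and the limit of extreme weights is governed by its cheapest cycles [5].

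Less is known with a noisy sensor. Lower bounds are computed numerically [6], and upper bounds come from Markov test distributions [7], [8]. In [1], a cycle decomposition turns the latter into a single-letter bound with costs, which is numerically very close to a lower bound in a two-state example. Exact asymptotics have been studied for weak noise [9], [10] and strong noise [11]. Closest to our regime are [12] and [13], which estimate the output entropy of a given Markov chain with rare transitions, without optimizing the input. Capacity per unit cost under asynchronism, with no state graph, is found in [14].

In this paper, we keep the noise fixed and let the excess budget tend to zero. For sensors with a finite alphabet or finite pairwise divergences, Theorem 1 determines the capacity per unit excess cost for all graphs and costs. Theorem 2 gives the next term in the logarithmic regime, provided that the cheapest cycles are disjoint and their phases are distinguishable. This proviso is automatic if distinct states have distinct output laws.

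For instance, let a robot stand still for free and pay one unit per step to a neighboring location, and let distinct locations have distinct output laws. Then its capacity under a small budget $\Gamma$ is
$$
C(\Gamma)=\Gamma\log\frac{e\,r}{\Gamma}+O(\Gamma^{1+\theta}). \tag{1}
$$
Here $r$ is the largest eigenvalue of the adjacency matrix with loops removed and each edge $a\to b$ given the weight $e^{-h_{ab}}$. The number $h_{ab}$ is the entropy of the time of a single step from $a$ to $b$, given all observations.

Our converse uses a test measure that mixes over switching times. Such mixtures are familiar from universal coding and prediction [15]–[17]. To obtain the exact constant, we sum over all nearby explanations of each isolated move, and show that moves made in quick succession never repay their cost.

Section II gives the model. Section III proves the general results and compares them with the bound of [1]. Section IV gives finer expansions for two binary symmetric examples, and Section V concludes.

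## II. System Model

We use the pruned model of [1]. Let $G$ be a strongly connected directed graph on a finite set of states, with loops allowed. The transition $s\to s'$ costs $k(s'|s)$. The transmitter chooses a walk $S^N$ from a fixed state $s_0$. Given the walk, the outputs $Y_i\sim W_{S_i}$ are independent. Throughout, we assume one of the following:

- **(F)** The output alphabet is finite. The laws $W_s$ are arbitrary.
- **(R)** The output alphabet is arbitrary, and $D(W_s\|W_{s'})<\infty$ for all $s,s'$.

Let $\Gamma_{\min}$ be the least mean cost of a cycle. For $\Gamma>\Gamma_{\min}$, the capacity is
$$
C(\Gamma)=\lim_{N\to\infty}\frac1N\max\Big\{I(S^N;Y^N):\ \mathbb E\sum_{i=1}^N k(S_i|S_{i-1})\le N\Gamma\Big\}.
$$
Inputs can be concatenated through connecting walks of bounded length, so the limit exists and is concave. In particular, it is continuous, and a bounded change in the total cost does not affect it. We write $\delta=\Gamma-\Gamma_{\min}$.

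Logarithms are natural, $W_x$ is the output law of a walk $x$, and $\operatorname{sp}(\cdot)$ is the spectral radius. The letter $K$ denotes constants that depend only on the channel and may change from line to line. For a finite measure $Q$, we keep the notation $D(\mu\|Q)=\int\log(d\mu/dQ)\,d\mu$.

## III. Capacity at Low Cost

### A. Problem Formulation

Call a cycle *cheapest* if its mean cost is $\Gamma_{\min}$, and let $G_0$ be the union of the cheapest cycles. Since $k-\Gamma_{\min}$ has no negative cycle, there is a function $\phi$ with
$$
k(s'|s)-\Gamma_{\min}+\phi(s)-\phi(s')\ge0
$$
on every edge. In this section, $k$ denotes this reduced cost, extended additively to walks. The budget becomes $\delta$ per step. A closed walk has zero cost exactly when it lies in $G_0$.

The channel is *silent* if any two closed walks in $G_0$ with the same initial state and the same length have the same output law. This holds, for example, if the cheapest cycle is unique. The definitions below are for silent channels.

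We first remove periodicity. Let $P$ be a common multiple of the lengths of the cheapest cycles. Let $\hat G$ have as vertices the states reachable from $s_0$ in a multiple of $P$ steps, and as edges the $P$-step walks between them. It is strongly connected, since a closed walk of $G$ from $s_0$, repeated $P$ times, is a closed walk of $\hat G$. Every cycle of $G$ contains a vertex of $\hat G$, since a walk from $s_0$ can follow that cycle for $P$ steps. If $\hat C$ is the capacity per edge of $\hat G$ as a function of the reduced cost per edge, then
$$
C(\Gamma_{\min}+\delta)=\hat C(P\delta)/P. \tag{2}
$$
Until Section III-E, walks, steps and outputs refer to $\hat G$.

Vertices and edges of $\hat G$ that lie in $G_0$ are *rest states* and *rest edges*. The rest edges form strongly connected components, the *rest classes*, and every rest state has a rest loop. Compare a closed walk of rest edges with a repeated rest loop. By silence, all rest edges of a class have the same output law, which we call its *signature*.

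As in [1], a walk $x$ decomposes into cycles and a path. Each cycle containing a non-rest edge has positive cost. Hence
$$
\#\{\text{non-rest edges of }x\}\le K\,(1+k(x)). \tag{3}
$$

A *move* is a nonempty walk from a rest state to a rest state that uses no rest edge and visits no rest state in between. Every walk between rest states is a concatenation of moves and rest edges. By (3), finitely many moves cost less than any given amount. There are two kinds of move:

- A *switch* joins two different signatures. It is always called *visible*.
- An *excursion* begins and ends with the same signature $\nu$. Under (F), it is *visible* when one of its outputs has probability zero under $\nu$. Under (R), it is never visible.

Let $V$ denote the event that a move $\gamma$ is visible, and let $w_\gamma$ be its probability. A *tour* is a cyclic list of moves, each beginning in the rest class where the previous one ends. Tours have positive cost. The least cost of a visible move is
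$$
\kappa=\min_{\text{tours}}\ \frac{\sum_\gamma k(\gamma)}{\sum_\gamma w_\gamma}\in(0,\infty]. \tag{4}
$$
If this is finite, the minimum is attained. Indeed, it suffices to consider tours that visit each class at most once, and finitely many of those have a ratio below any given number. Every move lies on a tour, so $\kappa=\infty$ exactly when all $w_\gamma$ vanish.

We also need to compare moves made at different times. Let $\gamma,\gamma'$ both lead from signature $\nu_a$ to signature $\nu_b$. For $t\in\mathbb Z$, let $\mu_{\gamma,t}$ be the following product law on two-sided sequences: $\nu_a$ up to time $t$, then the output laws of $\gamma$, then $\nu_b$. For $Y\sim\mu_{\gamma,0}$, let $\Lambda_{\gamma',t}$ be the likelihood ratio of $\mu_{\gamma',t}$ to $\mu_{\gamma,0}$. It is a finite product, and $\Lambda_{\gamma,0}=1$. Write $\mathbb E_\gamma$ for the expectation under $\mu_{\gamma,0}$.

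Fix $\beta\in(0,1)$ that bounds the Bhattacharyya coefficient of any two distinct signatures. For $\gamma,\gamma'$ in a fixed finite set,
$$
\mathbb E_\gamma\big[\mathbf 1_V\sqrt{\Lambda_{\gamma',t}}\,\big]\le K\beta^{|t|}. \tag{5}
$$
For a switch, this holds because the two laws use different signatures at $|t|-K$ or more times. For a visible excursion, $\Lambda_{\gamma',t}=0$ unless the two moves overlap. Since $\log(1+z)\le\sqrt z$ and the square root is subadditive, (5) shows that $\mathbf 1_V\log(1+\sum_t\Lambda_{\gamma',t})$ is integrable.

### B. $N$-Letter Capacity Upper Bound

A *piece* is a finite measure on output strings of some length $\ell\ge1$, together with an entry signature and an exit signature. Fix a countable family of pieces, and let $B_{ab}<\infty$ be the total mass of those leading from signature $a$ to signature $b$.

A *tiling* covers $N$ consecutive times by pieces and single rest steps, with matching signatures. Given $\varepsilon>0$, attach to it a product measure, with a factor $\nu_a$ for each rest step of signature $a$ and a factor $\varepsilon U$ for each piece $U$. Let $Q$ be the sum of these measures over all tilings.

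**Lemma 1.** *Fix $\lambda\ge0$ and $R\ge1$. Suppose that $D(W_x\|Q)-\lambda k(x)$ is bounded above, over all $N$ and all walks $x$ of length $N$ that begin and end with $R$ rest edges. Then*
$$
\hat C(\delta)\le\lambda\delta+\varepsilon\operatorname{sp}(B).
$$

*Proof.* A prefix and a suffix of fixed lengths bring any input into the required form. They add bounded cost and do not reduce the mutual information. A tiling with $j$ pieces is determined by its initial signature, its pieces and their starting times. So the mass of $Q$ satisfies
$$
|Q|\le\sum_j\binom Nj\varepsilon^j\,\mathbf 1^TB^j\mathbf 1=\mathbf 1^T(I+\varepsilon B)^N\mathbf 1 .
$$
The dual capacity bound gives $I(X;Y^N)\le\mathbb E\,D(W_X\|Q)+\log|Q|$. Divide by $N$ and let $N\to\infty$. ∎

To apply the lemma, we cover the moves of $x$ by disjoint windows. We keep only selected tilings of each window, and use rest steps elsewhere. This bounds $Q$ from below by a product, so $D(W_x\|Q)$ is at most a sum of contributions from the windows.

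Our families always include the *universal pieces* $\eta2^{-\ell}\bar W^{\otimes\ell}$, one for each length $\ell$ and each ordered pair of signatures. Here $0<\eta\le1$, and $\bar W$ is the average of the edge laws, so that $dW_e/d\bar W\le K$ for every edge $e$. These pieces add $\eta$ to each entry of $B$.

Consider a stretch of $\ell$ steps made of moves $\gamma_1,\dots,\gamma_j$ and the rest edges between them. If some move is visible, explain the outputs by one universal piece. Otherwise the signature is unchanged, and we explain them by rest steps. The second case contributes at most $K\ell$: the likelihood ratios per step are bounded under (F), and the divergences are finite under (R). Thus the stretch contributes at most
$$
\bar w\log\frac1{\varepsilon\eta}+K\ell,\qquad \bar w=1-\prod_{i=1}^j(1-w_{\gamma_i}). \tag{6}
$$

### C. Capacity per Unit Cost

**Theorem 1.** *Assume (F) or (R), and let $\delta\downarrow0$.*

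*(a) If the channel is not silent, $C(\Gamma_{\min}+\delta)$ is bounded away from zero.*

*(b) If it is silent and $\kappa=\infty$, there is a single signature $\nu$, and*
$$
C(\Gamma_{\min}+\delta)=c_0\delta+o(\delta),\qquad c_0=\max_c\frac{\sum_{e\in c}D(W_e\|\nu)}{k(c)}<\infty .
$$
*The maximum is over the cycles of $\hat G$ of positive cost, and is zero if there are none.*

*(c) If it is silent and $\kappa<\infty$, then*
$$
C(\Gamma_{\min}+\delta)=\frac\delta\kappa\log\frac1\delta+O(\delta).
$$

*Proof.* (a) Two closed walks that violate silence are the inputs of a memoryless channel with positive capacity and zero reduced cost.

In the other cases, by (2), it suffices to prove the formulas for $\hat C$.

(b) There are no switches, so strong connectivity gives a single signature. Every non-rest edge lies on a move, and no move can be visible, so all $D(W_e\|\nu)$ are finite. Cycles of zero cost have zero divergence. The cycle decomposition therefore gives $D(W_x\|\nu^{\otimes N})\le c_0k(x)+K$, and so $\hat C(\delta)\le c_0\delta$.

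Conversely, start at a rest state, go around a maximizing cycle many times, and return. This closed walk has a ratio of divergence to cost arbitrarily close to $c_0$. Choosing between it and resting for the same duration is a memoryless channel with a free input. By [2], its capacity has that ratio as its slope at zero.

(c) For the upper bound, use only universal pieces, with $\eta=1$ and $\varepsilon=\delta$, and apply (6) to each move separately. The moves of $x$ split into tours and a bounded number of leftover moves, so $\sum w_\gamma\le k(x)/\kappa+K$. With (3), this verifies Lemma 1 for $\lambda=\kappa^{-1}\log(1/\delta)+K$.

For the lower bound, repeat a tour that attains (4), with one move in each frame of length $L+K$. In each frame, wait for an independent uniform time $T\in\{0,\dots,L-1\}$, make the move $\gamma$, and follow rest edges to the start of the next move. For a switch,
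$$
H(T|Y)\le\mathbb E_\gamma\log\sum_t\Lambda_{\gamma,t}\le K.
$$
For an excursion, visibility locates $T$ to within a constant, so $H(T|Y)\le(1-w_\gamma)\log L+K$. Either way, the frame carries at least $w_\gamma\log L-K$. If the tour has $j$ moves and cost $k_*$, the choice $L=\lceil k_*/(j\delta)\rceil$ meets the budget and gives the claimed rate. ∎

Thus the least excess cost of a bit is $(\log2)/c_0$ in case (b), and zero in the other two cases.

### D. Eigenvalue Formula

We now refine case (c) under the following condition:

- **(D)** The cheapest cycles of $G$ are vertex-disjoint, and distinct rest states have distinct signatures.

Condition (D) implies silence. Conversely, if the laws $W_s$ are distinct, every silent channel satisfies (D). Indeed, two cheapest cycles through one state would violate silence, and the signature of a rest state $a$ has $W_a$ as its last factor.

Under (D), each rest class is one state with one rest loop, and we identify it with its signature. By (4), the weights $k(\gamma)-\kappa w_\gamma$ have nonnegative sum on every tour. So there is a function $\psi$ on rest states such that every move $\gamma$ from $a$ to $b$ satisfies
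$$
\tilde k(\gamma):=k(\gamma)+\psi(a)-\psi(b)\ \ge\ \kappa w_\gamma .
$$
Along a walk between rest states, the totals of $k$ and $\tilde k$ differ by a bounded amount. Also, $\tilde k$ is bounded away from zero: a switch has $\tilde k\ge\kappa$, and an excursion is a closed walk of positive cost.

Call $\gamma$ *tight* if $\tilde k(\gamma)=\kappa w_\gamma$. Let $\mathcal T_{ab}$ be the set of tight moves from $a$ to $b$, where $a=b$ is allowed. It is finite, and its members have $w_\gamma>0$. Let $\Pi_{ab}$ be the simplex of vectors $\pi\ge0$ on $\mathcal T_{ab}$ with $\sum_\gamma\pi_\gamma w_\gamma=1$. For $\gamma\in\mathcal T_{ab}$, define
$$
m_\gamma(\pi)=\Delta_\gamma-\mathbb E_\gamma[\mathbf 1_V\log\Sigma_\pi],\qquad
\Sigma_\pi=\sum_{\gamma'\in\mathcal T_{ab}}\sum_{t\in\mathbb Z}\pi_{\gamma'}\Lambda_{\gamma',t}.
$$
Here $\Delta_\gamma=0$ for a switch. For an excursion of length $\ell$, we set $\Delta_\gamma=\mathbb E_\gamma[\mathbf 1_{V^c}\log(W_\gamma/\nu_a^{\otimes\ell})]$. Tight excursions occur only under (F). Define the matrix $A$ by
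$$
\log A_{ab}=\min_{\pi\in\Pi_{ab}}\ \max_{\gamma\in\mathcal T_{ab}}\ \frac{m_\gamma(\pi)}{w_\gamma}, \tag{7}
$$
with $A_{ab}=0$ if $\mathcal T_{ab}$ is empty.

This is a convex problem in finitely many variables, involving a single move. For a perfect sensor, $A_{ab}=|\mathcal T_{ab}|$. If $\mathcal T_{ab}$ consists of one switch $\gamma$, then
$$
A_{ab}=e^{-h_{ab}},\qquad h_{ab}=\mathbb E_\gamma\log\sum_{t\in\mathbb Z}\Lambda_{\gamma,t}. \tag{8}
$$
Here $h_{ab}$ is the conditional entropy of the switching time under a flat prior.

**Lemma 2.** *If $\mathcal T_{ab}\ne\emptyset$, the minimum in (7) is finite and attained. Moreover, there is $\hat\pi\in\Pi_{ab}$ such that $m_\gamma(\hat\pi)\ge w_\gamma\log A_{ab}$ whenever $\hat\pi_\gamma>0$.*

*Proof.* By (5), the functions $\mathbf 1_V\log\Sigma_\pi$ have a common integrable upper bound. So $m_\gamma$ is bounded below and, by Fatou's lemma, lower semicontinuous. If $\pi^n\to\pi$, then $\pi^n\ge(1-o(1))\pi$ coordinatewise, which gives upper semicontinuity. Hence $m_\gamma$ is continuous with values in $(-\infty,\infty]$. It is finite when $\pi_\gamma>0$, since $\Sigma_\pi\ge\pi_\gamma$. This proves the first claim.

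Put $z_\gamma=\pi_\gamma w_\gamma$ and $g_\gamma(z)=\arctan(m_\gamma(\pi)/w_\gamma)$. Map $z$ to the Euclidean projection of $z+g(z)$ onto the probability simplex. By Brouwer's theorem, this map has a fixed point. There, every $\gamma$ with $z_\gamma>0$ maximizes $m_\gamma/w_\gamma$, and the maximum is at least $\log A_{ab}$. ∎

A tour attaining (4) consists of tight moves, so $r:=\operatorname{sp}(A)$ is positive.

**Theorem 2.** *Assume (F) or (R), condition (D), and $\kappa<\infty$. There is $\theta>0$ such that, as $\delta\downarrow0$,*
$$
C(\Gamma_{\min}+\delta)=\frac\delta\kappa\,\log\frac{e\,\kappa\,r}{P\,\delta}+O(\delta^{1+\theta}). \tag{9}
$$

*Proof.* Put $\varepsilon=\delta/(\kappa r)$. By (2), we must show that
$$
\hat C(\delta)=\varepsilon r\log(e/\varepsilon)+O(\varepsilon^{1+\theta}).
$$

*Upper bound.* Let $\lambda=\kappa^{-1}\log(1/\varepsilon)$, $R=\lfloor\alpha\lambda\rfloor$ and $\eta=\beta^{R/2}$, where $\alpha>0$ is a constant chosen below. For each pair $a,b$ with $\mathcal T_{ab}\neq\emptyset$, let $\pi$ attain (7), and set
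$$
u_\gamma=(1+\eta)A_{ab}\pi_\gamma+\eta,\qquad\gamma\in\mathcal T_{ab}.
$$
Besides the universal pieces, take one piece for each tight move: the measure $u_\gamma W_\gamma$, restricted to visible outputs. Then $B=A+O(\eta)$. Eigenvalues are Hölder continuous in the entries, so $\operatorname{sp}(B)=r+O(\varepsilon^\theta)$ for some $\theta>0$. It remains to verify the hypothesis of Lemma 1.

Group the moves of $x$ into *clusters*, joining consecutive moves that are separated by fewer than $2R$ rest steps. Adding $R$ rest steps on both sides of each cluster gives disjoint windows. We claim that a cluster whose moves have total adjusted cost $\tilde k_c=\sum\tilde k(\gamma)$ contributes at most $\lambda\tilde k_c$. Summing over clusters then gives the hypothesis.

Suppose first that the cluster is a single tight move $\gamma\in\mathcal T_{ab}$. On $V^c$, use rest steps. On $V$, use all tilings with one piece $\gamma'\in\mathcal T_{ab}$ at a shift $|t|\le R-\ell_*$, where $\ell_*$ is the greatest length of a tight move. Restricting the pieces to visible outputs loses nothing here, since an output that is impossible at rest must lie inside the piece. The window contributes at most
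$$
w_\gamma\log(1/\varepsilon)+\Delta_\gamma-\mathbb E_\gamma[\mathbf 1_V\log\Sigma_u^R],
$$
where $\Sigma^R_u$ is $\Sigma_u$ truncated to these shifts. Since $\Sigma_u^R\ge\eta$, inequality (5) gives
$$
\mathbb E_\gamma\Big[\mathbf 1_V\log\frac{\Sigma_u}{\Sigma^R_u}\Big]
\le\mathbb E_\gamma\Big[\mathbf 1_V\sqrt{(\Sigma_u-\Sigma_u^R)/\eta}\,\Big]
\le K\beta^R\eta^{-1/2}=K\eta^{3/2}.
$$
Also, $\Sigma_u\ge(1+\eta)A_{ab}\Sigma_\pi$ and $m_\gamma(\pi)\le w_\gamma\log A_{ab}$. So, for small $\varepsilon$, the contribution is at most
$$
w_\gamma\log(1/\varepsilon)-w_\gamma\log(1+\eta)+K\eta^{3/2}\ \le\ \lambda\kappa w_\gamma=\lambda\tilde k_c .
$$

Now take any other cluster, with moves $\gamma_1,\dots,\gamma_j$ and $\bar w$ as in (6). We have
$$
\kappa\bar w\le\kappa\sum_iw_{\gamma_i}\le\tilde k_c.
$$
The second inequality is strict unless all the moves are tight. If they are all tight, then $j\ge2$ and all $w_{\gamma_i}>0$, so the first is strict. Finitely many lists of moves have $\tilde k_c<2\kappa$, and all other lists satisfy $\kappa\bar w\le\tilde k_c/2$. Hence there is $g>0$, independent of $R$, such that
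$$
\kappa\bar w\le(1-g)\,\tilde k_c
$$
for all these clusters. By (3), and because $\tilde k$ is bounded away from zero, both the length of the cluster and $\log(1/\eta)$ are at most $KR\tilde k_c$. By (6), the contribution is at most
$$
\lambda(1-g)\tilde k_c+KR\,\tilde k_c.
$$
This $K$ does not depend on $\alpha$, so the choice $\alpha=g/K$ proves the claim.

*Lower bound.* Restrict $A$ to an irreducible principal submatrix with spectral radius $r$, and let $v>0$ satisfy $Av=rv$ there. Put
$$
L=\lceil\varepsilon^{-1/2}\rceil,\quad M=\lceil\log^2(1/\varepsilon)\rceil,\quad \tau=\varepsilon L,\quad p_{ab}=\tau A_{ab}\frac{v_b}{v_a}.
$$
Then $\sum_bp_{ab}=\tau r$. Use frames of length $L+\ell_*+M$, with at most one move in each. In a frame starting at $a$, make the move $\gamma\in\mathcal T_{ab}$ after $t\in\{0,\dots,L-1\}$ rest steps with probability $p_{ab}\hat\pi_\gamma/L$, where $\hat\pi$ comes from Lemma 2. With the remaining probability, rest throughout. The mean of $\tilde k$ per frame is $\kappa\tau r=\delta L$, so the budget is met.

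Let $X$, $Y$ and $J$ be the input, output and final state of a frame that starts at $a$. By the chain rule, the total information is at least the sum of the expected values of $I(X;Y)$ over the frames, each conditioned on its starting state. Since $J$ is a function of $X$,
$$
I(X;Y)=H(J)-H(J|Y)+I(X;Y|J).
$$
The last $M$ outputs identify $J$ with error probability $O(\beta^M)$, so Fano's inequality gives $H(J|Y)=O(\tau^2)$. With $s=\sum_{b\ne a}p_{ab}$, we have $-(1-s)\log(1-s)\ge s-s^2$, and hence
$$
H(J)\ge\sum_{b\ne a}p_{ab}\log(e/p_{ab})-O(\tau^2).
$$

Condition on $J=b\ne a$. The likelihood ratio of the output law to the law given the true input is a partial sum of $\Sigma_{\hat\pi}/L$. Lemma 2 therefore gives
$$
I(X;Y|J=b)\ge\log(LA_{ab}).
$$

Next, condition on $J=a$, assuming $\mathcal T_{aa}\neq\emptyset$. Each pair $(\gamma,t)$ has probability $\varepsilon'\hat\pi_\gamma$, where $\varepsilon'=\varepsilon A_{aa}/(1-s)$. Let $Q_a$ be the output law. It gives mass $\varepsilon'L$ to outputs that are impossible at rest. So the resting input, which has probability $1-O(\tau)$, has divergence at least $\varepsilon'L$ from $Q_a$.

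For an input $(\gamma,t)$, the likelihood ratio of $Q_a$ to its output law is at most $\varepsilon'\Sigma_{\hat\pi}$ on $V$. On $V^c$, the ratio of $Q_a$ to the resting law is at most $1+O(\tau)$, by (F). The divergence of this input is therefore at least $w_\gamma\log(1/\varepsilon')+m_\gamma(\hat\pi)-O(\tau)$. Averaging and using Lemma 2,
$$
(1-s)\,I(X;Y|J=a)\ge p_{aa}\log(e/\varepsilon)-O(\tau^2).
$$
This also holds trivially if $\mathcal T_{aa}=\emptyset$.

Adding these estimates, we get
$$
I(X;Y)\ge\tau r\log\frac e\varepsilon+\mathbb E\log\frac{v_a}{v_J}-O(\tau^2).
$$
The middle term telescopes over the frames. Dividing by the frame length gives
$$
\hat C(\delta)\ge\varepsilon r\log(e/\varepsilon)-O\big(\varepsilon^{3/2}\log^3(1/\varepsilon)\big),
$$
which completes the proof. ∎

For the robot of Section I, with at least two locations, every state is a rest state and $P=\kappa=1$. Every edge other than a loop is a tight switch. Thus (8) and (9) give (1). If the sensor reports the location but erases it with probability $\xi<1$, then $\sum_t\Lambda_{\gamma,t}$ is one plus the lengths of the two erasure runs next to the step. In that case,
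$$
h_{ab}=(1-\xi)^2\sum_{n\ge1}n\,\xi^{n-1}\log n .
$$

### E. Tightness of the Single-Letter Bound

We return to $G$. Fix a time-invariant Markov test kernel $q$ of memory $m$. The metric of a step is the expected divergence of the current output law from $q(\cdot\,|\text{last }m\text{ outputs})$. Let $C_{UB}^{(m)}(\Gamma)$ be the largest mean metric of a mixture of closed walks that meets the budget, minimized over $q$. The bound of [1] is $C_{UB}=C_{UB}^{(1)}$.

**Corollary 1.** *Consider a silent channel with a finite output alphabet and all $W_s(y)>0$. Fix $m$ and let $\delta\downarrow0$. If all states of $G_0$ have the same output law, then $C_{UB}^{(m)}-C=o(\delta)$. Otherwise, $C_{UB}^{(m)}$ stays bounded away from zero, while $C\to0$.*

*Proof.* In the first case, Theorem 1(b) applies. Take $q$ to be the common law, whatever the history. A cycle of $G$, repeated $P$ times and suitably rotated, is a closed walk of $\hat G$. Hence $C\le C_{UB}^{(m)}\le c_0\delta$.

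In the second case, take $s,s'$ in $G_0$ with $W_s\ne W_{s'}$, and fix an output history $z$ of length $m$. By Pinsker's inequality, the larger of $D(W_s\|q(\cdot|z))$ and $D(W_{s'}\|q(\cdot|z))$ is at least a positive constant independent of $q$. Along any walk, $z$ has probability at least $(\min_{s,y}W_s(y))^m$. So some cheapest cycle has a mean metric bounded away from zero, uniformly in $q$, and that cycle meets the budget. Theorem 1 gives $C\to0$. ∎

## IV. Two Examples: Binary Symmetric Channel

In this section, the sensor is a binary symmetric channel (BSC) with a fixed crossover probability $0<p<1/2$. Put
$$
D_p=(1-2p)\log\frac{1-p}p,\qquad\chi=\frac{(1-2p)^2}{p(1-p)}.
$$
Let $(Z_t)_{t\in\mathbb Z}$ be a two-sided random walk with $Z_0=0$. Its steps away from time zero are independent, and equal $\log\frac p{1-p}$ with probability $1-p$ and $\log\frac{1-p}p$ otherwise. Define
$$
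h_j=\mathbb E\log\sum_{t\in\mathbb Z}e^{Z_{jt}},\qquad j=1,2.
$$

### A. The Two-State Channel of [1]

This channel has a loop $s^1s^1$ of cost $k_1$ and a cycle $s^1s^2s^1$ of mean cost $k_2$. If $k_1=k_2$, the budget plays no role.

Suppose that $k_1>k_2$. Take $P=2$. The rest states are the two phases of the alternating sequence. One use of the loop switches the phase, so $\kappa=k_1-k_2$. Shifting a switch by one block changes two symbols, so (8) gives $r=e^{-h_2}$. By Theorem 2,
$$
C=\frac\delta\kappa\Big(\log\frac{e\kappa}{2\delta}-h_2\Big)+O(\delta^{1+\theta}).
$$
By Corollary 1, $C_{UB}^{(m)}/C\to\infty$ for every fixed $m$.

The case plotted in [1] is $k_1<k_2$. The budget then limits the frequency of $s^2$ to $\rho=\delta/(2(k_2-k_1))$, and Theorem 1 gives $C\sim D_p\rho$. The next result shows how close the bound is at low cost.

**Proposition 1.** *If $k_1<k_2$, then, as $\rho\downarrow0$,*
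$$
C_{UB}-C=\tfrac12\chi^3\rho^6\,(1+O(\rho)).
$$

*Proof.* Let $X_i$ indicate the state $s^2$, so that $X_iX_{i+1}=0$. Put $\nu=W_{s^1}$, $f=W_{s^2}/\nu-1$ and $f_i=f(Y_i)$. Under $\nu$, the function $f$ has mean zero and variance $\chi$. We use the following consequence of Taylor's theorem. If two densities $g,g'$ are both $1+O(\rho)$, their divergence is $\frac12\mathbb E(g-g')^2(1+O(\rho))$, with the expectation under the reference law.

A stationary law of $(X_1,X_2)$ is determined by its mean $z$. Let $U(z)=H(Y_2|Y_1)-H(p)$ under this law. The max–min form in [1, Sec. IV] reads $C_{UB}=\max_{z\le\rho}U(z)$. The function $U$ is smooth and $U'(0)=D_p>0$, so $C_{UB}=U(\rho)$ for small $\rho$.

Time averaging and the concavity of conditional entropy give
$$
C\le U(z)-I(Y_1;Y_3|Y_2)
$$
for some stationary law of $(X_1,X_2,X_3)$ with mean $z\le\rho$. Let $c=\mathbb E X_1X_3\le\rho$. The outputs have density $1+z(f_1+f_2+f_3)+cf_1f_3$ with respect to $\nu^{\otimes3}$. The Markov law with the same consecutive pairs has the same density, with $c$ replaced by $z^2/(1+zf_2)$. The divergence between these two laws is
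$$
I(Y_1;Y_3|Y_2)\ge\tfrac12\chi^2\operatorname{Var}_\nu\!\Big(\frac{z^2}{1+zf}\Big)(1-O(\rho))=\tfrac12\chi^3z^6(1-O(\rho)).
$$
Since $U(\rho)-U(z)\ge D_p(\rho-z)/2$, this proves the lower bound on the gap.

For the other direction, let $X_i=B_i(1-B_{i+1})$, where the $B_i$ are independent identically distributed bits chosen so that $\mathbb EX_i=\rho\le1/4$. This is Shearer's one-dependent hard-core process [18], [19]. Let $q_n=\Pr(X_n=1|Y^{n-1})$. The event $X_{n+1}=1$ forces $X_n=0$ and is independent of $Y^{n-1}$, so
$$
q_{n+1}=\frac{\rho}{1+q_nf_n}.
$$
It follows that $q_n=\rho-\rho^2f_{n-1}+O(\rho^3)$, and then that
$$
q_{n+1}=\frac\rho{1+\rho f_n}+\rho^3f_nf_{n-1}+O(\rho^4),
$$
uniformly in $n\ge2$. Given $Y^n$, the next output has density $1+q_{n+1}f$. The first term on the right depends only on $Y_n$. Using it in place of $q_{n+1}$ as a test law gives
$$
I(Y_{n+1};Y^{n-1}|Y_n)\le\tfrac12\chi^3\rho^6(1+O(\rho)).
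$$
The information rate of this input is $U(\rho)$ minus the limit of the left side. ∎

### B. A Binary Switch

Now let the states be $0$ and $1$, let staying be free, and let a flip cost one unit. Formula (1) holds with $r=e^{-h_1}$. The next term is attained by inputs that impose a run-length constraint on themselves.

**Proposition 2.** *As $\Gamma\downarrow0$,*
$$
C(\Gamma)=\Gamma\log\frac e\Gamma-h_1\Gamma-\Big(\frac2{D_p}+o(1)\Big)\Gamma^2\log\frac1\Gamma .
$$

*Proof.* Let $d_*=(2/D_p)\log(1/\Gamma)$ and fix $\zeta\in(0,1)$. We let $\zeta\downarrow0$ at the end.

*Upper bound.* Put $d=\lfloor(1-\zeta)d_*\rfloor$. By (5), truncating the sum in $h_1$ to $|t|\le m$ loses at most $K_1\beta^m$, for some constant $K_1$. Give a run of length $n\ge d$ the weight
$$
u(n)=\Gamma\exp\big(2K_1\beta^{(n-d)/4}\big),
$$
and give shorter runs weight zero. Let $Q=\sum_{x'}W_{x'}\prod u(n)$, where the product is over the runs of $x'$.

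We may pad an input $x$ so that its first and last runs have length at least $d$. Repeatedly complement a run shorter than $d$, until none remains. After $j$ such operations, we obtain a sequence $x'$ with $k(x)-2j$ flips and $D(W_x\|W_{x'})\le jdD_p$. All but at most $2j$ flips of $x'$ lie between two unchanged runs.

Let each of those flips shift by at most $(\min(n,n')-d)/2$, where $n,n'$ are the lengths of its two runs. Keep only the resulting terms of $Q$. A run of length $n$ acquires a length in $[d,2n-d]$, so its weight is at least $\Gamma\exp(2K_1\beta^{(n-d)/2})$. After this bound, the sum over shifts factorizes. Each shifted flip gains $h_1$ minus a truncation loss, and the exponential factors pay for all those losses. Therefore, for small $\Gamma$,
$$
\begin{aligned}
D(W_x\|Q)&\le jdD_p+(k(x)-2j+1)\log\tfrac1\Gamma-(k(x)-4j)h_1\\
&\le k(x)\big(\log\tfrac1\Gamma-h_1\big)+\log\tfrac1\Gamma .
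\end{aligned}
$$

Take $F=\Gamma-\Gamma^2d+K\Gamma^2$ with $K$ large. For small $\Gamma$,
$$
\sum_nu(n)e^{-Fn}=\frac{\Gamma e^{-Fd}}F+O(\Gamma)\le1 .
$$
Induction on $N$ then gives $|Q|\le2e^{FN}$. The dual bound yields
$$
C\le\Gamma\log(e/\Gamma)-h_1\Gamma-\Gamma^2d+O(\Gamma^2).
$$

*Lower bound.* Put $d=\lceil(1+\zeta)d_*\rceil$. Use independent run lengths $T_i$ of mean $1/\Gamma$, each equal to $d$ plus a geometric variable. Then
$$
H(T_1)\ge\log\big(e(1/\Gamma-d)\big)=\log(e/\Gamma)-\Gamma d-o(\Gamma).
$$
The input is a function of a finite Markov chain, so outputs after time $N$ reduce the equivocation of $S^N$ by a bounded amount. Applying the chain rule to the successive run lengths gives
$$
C\ge\Gamma\big(H(T_1)-H(T_1|Y^\infty)\big).
$$
It suffices to prove that $H(T_1|Y^\infty)\le h_1+o(\Gamma)$.

Let the first run consist of zeros. Let $\sigma$ be the first time at which the last $d$ outputs contain at least $(1-p-\xi)d$ ones. Choose $\xi>0$ small in terms of $\zeta$. By the Chernoff bound, a window inside the first run passes this test with probability at most $\Gamma^{2+\zeta}$. A window inside the second run fails it with probability at most $\Gamma^c$, for some $c>0$. So the event $\mathcal E=\{\sigma\notin(T_1,T_1+T_2]\}$ satisfies
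$$
\Pr(\mathcal E)\le\Gamma^{1+\zeta}+\mathbb E\,\Gamma^{c\lfloor T_2/d\rfloor}=O(\Gamma^{1+\zeta}+d\,\Gamma^{1+c}).
$$

Outside $\mathcal E$, describe $T_1$ by probabilities proportional to the likelihoods of $0^t1^{\sigma-t}$, for $0\le t<\sigma$. Only outputs of the first two runs are involved. After extending these runs by independent samples, the description length is at most $\log\sum_te^{Z_t}$, which is nonnegative and has mean $h_1$. On $\mathcal E$, use $H(T_1|\mathcal E)\le\log(e\,\mathbb E[T_1|\mathcal E])$. Altogether,
$$
H(T_1|Y^\infty)\le h_1+H(\mathbf 1_{\mathcal E})+\Pr(\mathcal E)\log\frac{e}{\Gamma\Pr(\mathcal E)}=h_1+o(\Gamma).\qquad∎
$$

## V. Conclusions

We determined the capacity per unit excess cost of communication via sensing, for sensors with a finite alphabet or finite pairwise divergences. A bit has a positive price exactly when the cheapest cycles carry no information and no move can be visible. If the cheapest cycles carry no information but some move can be visible, timing gives a capacity of order $\delta\log(1/\delta)$. Under condition (D), the next term is given by the largest eigenvalue of a matrix whose entries each involve a single move. We have not determined that term without (D), nor the growth of the capacity above its positive limit when the channel is not silent.
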